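# POLYNOMIAL-TIME SIMULATION OF SYMMETRICALLY INITIALIZED NEAR-CLIFFORD CIRCUITS OF BOUNDED EFFECTIVE DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Variational circuits near a Clifford point have been conjectured to possess a transition zone, in which gradients are inverse polynomial while classical simulation takes superpolynomial time. We study this zone at random initialization. The circuits consist of Clifford gates and $D$ independently parameterized Pauli rotations acting on the all-zero state, the observable is a normalized Pauli sum, and the angles have independent uniform signs. We estimate costs and gradients to root-mean-square error $\varepsilon$ in classical time $(D/\varepsilon)^{O(\ell)}$, up to a polynomial in the input length, where $\ell$ is an explicit *effective depth*. It is bounded for every circuit with a constant number of rotation layers, and for $L$-layer circuits of bounded anticommutation degree at width $O(L^{-1/2})$. Bounded effective depth is compatible with BQP-hard points and with a $D^{\Omega(\log D)}$ lower bound on all linear surrogates. For arbitrary circuits and widths, we obtain polynomial time with an NP oracle. Average-case BQP-hardness at any such initialization would therefore imply $\mathsf{BQP}\subseteq\mathsf{BPP}^{\mathsf{NP}}$.

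## 1 INTRODUCTION

A variational quantum algorithm usually starts from random parameters and follows gradients estimated on a quantum device. With polynomially many measurements, the device resolves these gradients to inverse-polynomial error. On a barren plateau that precision is useless, because the gradients are exponentially small (McClean et al., 2018). A common remedy is to draw small angles around a Clifford point. For several $L$-layer architectures, a width of order $L^{-1/2}$ provably avoids the plateau (Zhang et al., 2022; Mhiri et al., 2025).

Cerezo et al. (2025) asked whether such remedies also make the cost classically simulable. In their examples, the relevant dynamics stays within an operator subspace of polynomial dimension. Two general average-case results support this view. Lerch et al. (2024) simulate Clifford circuits with $D$ rotations of width $O(D^{-1/2})$ in time $D^{O(\log(1/\varepsilon))}$. Angrisani et al. (2024) obtain the same dependence on $\varepsilon$ for locally scrambling circuits. Both bounds become superpolynomial at the precision that a quantum device achieves, and this gap has been used to design candidate quantum models (Hirviniemi et al., 2026).

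Meyer et al. (2026) proved that their Taylor surrogate needs superpolynomial time on wider patches. They conjectured a transition zone beyond $D^{-1/2}$ in which gradients nevertheless remain inverse polynomial. Anonymous (2026) then constructed, for each rational $0<r<1/2$, a patch of width $D^{-r}$ with inverse-polynomial gradient variance that contains a BQP-hard point. Senge (2026) reports worst-case hardness for a hardware-efficient ansatz. In both constructions the signs of the angles are chosen deliberately. Anonymous (2026) identifies hardness at a *random* point as a principal open problem.

**Our contributions.** We give three results for circuits of Clifford gates and independently parameterized Pauli rotations, with all-zero input and sign-symmetric initialization.

1. We estimate the cost and gradient of a normalized Pauli sum in time polynomial in both the circuit size and $1/\varepsilon$, whenever the effective depth of Definition 2.1 is bounded. The Clifford gates and the observable may be global.
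2. For every circuit in the model and every width, the same task takes polynomial time with an NP oracle. Thus the BQP-hardness of Anonymous (2026) has no average-case version unless $\mathsf{BQP}\subseteq\mathsf{BPP}^{\mathsf{NP}}$.
3. At each of the widths $D^{-r}$ above, we exhibit a family with inverse-polynomial gradient variance, BQP-hard points, and no linear surrogate of polynomial size at inverse-polynomial error. Our algorithm simulates it in polynomial time at typical points. These three signs of a transition zone therefore do not establish an advantage at initialization, even together.

By the third result, the simulator cannot work in a fixed operator subspace. Instead, it stores a short program that predicts the Pauli expectations needed by the rest of the circuit, and it *relearns* this program after every gate. Random signs make the errors add, and they reduce the relearning to agnostic learning of parities.

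Several ingredients come from earlier work. These are the orthogonality of Pauli paths (Aharonov et al., 2023; Fontana et al., 2023), Clifford sampling of second moments (Heyraud et al., 2023), and succinct predictors for quantum states (Aaronson, 2007; Huang et al., 2020). Our boosting loop follows Jackson (1997) and Trevisan et al. (2009). Our tensor subroutine combines column sampling (Frieze et al., 2004) with the hierarchical singular value decomposition (Grasedyck, 2010). Bakshi et al. (2024) and Caro et al. (2026) give analogous subroutines for quantum states.

**Disclaimer.** We do not prove oracle-free polynomial time at unbounded effective depth. The polynomials have large degree, and we make no claim of practical efficiency.

## 2 NOTATIONS

Write $R_P(\theta)=\mathrm e^{-\mathrm i\theta P/2}$. Following Anonymous (2026), a Pauli-rotated Clifford (PRC) circuit on $N$ qubits alternates fixed Clifford gates with $D$ Pauli rotations, each having its own parameter. We assume $D\ge8$. Moving the Clifford gates into the observable takes polynomial time (Aaronson & Gottesman, 2004) and gives

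$$C(\boldsymbol\theta)=\langle\psi_D|H|\psi_D\rangle,\qquad |\psi_t\rangle=R_{P_t}(\theta_t)\cdots R_{P_1}(\theta_1)|0\rangle,\qquad H=\sum_a c_aO_a .$$

Here $P_j$ and $O_a$ are signed Pauli strings, and we normalize $\sum_a|c_a|\le1$. The description length of $C$ is $n\ge N,D$. We write $i\sim j$, and call $i$ and $j$ neighbors, if $P_i$ and $P_j$ anticommute. Put $p_j=\sin^2\theta_j$.

An initialization is *sign-symmetric* if its law is unchanged by negating any one coordinate. Examples are $\mathrm{Unif}([-\sigma,\sigma]^D)$ and independent centered Gaussians. Until Section 5 we condition on the magnitudes $|\theta_j|$, so the signs are independent and uniform. Expectations are over the signs and the algorithm's randomness.

For $A,S\subseteq[D]$, the parity $\chi_A(S)$ is $(-1)^{|A\cap S|}$. The map $\mathrm{clip}$ sends a real number to the nearest point of $[-1,1]$. Running times count arithmetic operations on real numbers.

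**Definition 2.1 (Effective depth).** An interval $I\subseteq[D]$ is *light* if

$$\sum_{j\in I:\ j\sim i}p_j\le\frac1{100}\qquad\text{for every }i\in I.$$

It is *short* if $\sum_{j\in I}p_j\le\ln D$. The effective depth $\ell(\boldsymbol\theta)$ is the least number of intervals, each light or short, that partition $[D]$.

Both properties pass to subintervals, so a greedy scan finds an optimal partition. A *layer* is an interval of mutually commuting generators. For example, parallel one-qubit rotations form a layer, whatever Clifford gates precede them.

**Observation 2.2.** *Let $|\theta_j|\le\sigma$ for all $j$. Suppose the circuit has $L$ layers and each generator has at most $\Delta\ge1$ neighbors in any one layer. Then*

$$\ell(\boldsymbol\theta)\le\min\Big\{L,\ \ 1+100\,\sigma^2\Delta L,\ \ 1+\frac{2\sigma^2D}{\ln D}\Big\}.$$

*Proof.* Any $1+\lfloor1/(100\sigma^2\Delta)\rfloor$ consecutive layers form a light interval, which gives the first two bounds. In a greedy partition into short intervals, every interval but the last has $\sum p_j>\ln D-1\ge\frac12\ln D$. □

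We call $\Delta$ the anticommutation degree. For one-qubit rotations interleaved with a repeated CZ layer on a graph of degree $d$, one can take $\Delta=d+1$, because the CZ layer squares to the identity.

## 3 CONSTRUCTION OF THE SIMULATOR

Fix an arbitrary interval $I=\{u+1,\dots,v\}$ and a signed Pauli string $O$. We show how to estimate $\langle\psi_v|O|\psi_v\rangle$ from estimates of Pauli expectations in $\psi_u$.

### 3.1 THE PAULI WALK

For $S=\{j_1<\dots<j_m\}$, put $Q(S)=(\mathrm iP_{j_1})\cdots(\mathrm iP_{j_m})O$. Start from $S_v=\emptyset$ and visit $t=v,\dots,u+1$. Call $t$ *active* if $P_t$ anticommutes with $Q(S_t)$. If $t$ is active, set $S_{t-1}=S_t\cup\{t\}$ with probability $p_t$. In every other case, set $S_{t-1}=S_t$.

Each $Q(S_t)$ is a signed Pauli string. Let $\mu_t$ be the law of $S_t$, and let $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$ refer to $L^2(\mu_t)$. This law does not depend on the signs, and we can sample it and evaluate it efficiently. Define

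$$F_t(S)=\langle\psi_t|Q(S)|\psi_t\rangle,\qquad 
\mathcal T_tf(S)=\begin{cases}\cos\theta_t\,f(S)+\sin\theta_t\,f(S\cup\{t\}),&t\text{ active at }S,\\ f(S),&\text{otherwise.}\end{cases}$$

The quantity we want is $F_v(\emptyset)$.

**Lemma 3.1.** *We have $F_t=\mathcal T_tF_{t-1}$. If a random function $f$ is independent of the sign of $\theta_t$, then $\mathbb E\|\mathcal T_tf\|_t^2=\mathbb E\|f\|_{t-1}^2$.*

*Proof.* See Appendix A.1. □

Thus $\mathcal T_t$ does not amplify errors. It can, however, double the length of a program. The rest of the construction undoes this growth.

### 3.2 STABILIZER COVERS

Let $\xi_t$ be the random stabilizer state obtained from $\psi_t$ by independently replacing each $\theta_j$ by $\pi/2$ with probability $p_j$, and by $0$ otherwise.

**Lemma 3.2.** *For every signed Pauli string $Q$,*

$$\mathbb E\,\langle\psi_t|Q|\psi_t\rangle^2=\Pr\big[\langle\xi_t|Q|\xi_t\rangle\ne0\big].$$

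*Proof.* See Appendix A.1. □

Draw independent copies $\xi^1,\dots,\xi^M$ of $\xi_t$. Put $\omega_a(S)=\langle\xi^a|Q(S)|\xi^a\rangle$ if $a$ is the first index for which this value is nonzero, and $\omega_a(S)=0$ otherwise. These functions take values in $\{0,\pm1\}$ and are efficiently computable. Let $\mathcal U$ be the family of sets on which they all vanish.

**Lemma 3.3.** *There are convex combinations $\rho_a$ of the functions $\pm\chi_A$ such that*

$$F_t=\sum_{a=1}^M\omega_a\rho_a+F_t1_{\mathcal U},\qquad \mathbb E\|F_t1_{\mathcal U}\|_t^2\le\frac1M .$$

*Proof.* See Appendix A.2. □

### 3.3 RELEARNING

**Definition 3.4.** A *parity learner* for $\mu_t$, with threshold $\alpha$ and advantage $\gamma\in(0,\alpha]$, queries a function $e$ with values in $[-1,1]$. It returns a random program $\varphi$ that has values in $[-1,1]$ and does not call $e$. It must satisfy

$$\max_A|\langle e,\chi_A\rangle_t|\ge\alpha\quad\Longrightarrow\quad\mathbb E\langle e,\varphi\rangle_t\ge\gamma .$$

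It may use the generators and magnitudes, but not the signs. It is *efficient* if $1/\gamma$ and its number of queries are $\mathrm{poly}(D/\alpha)$, and both it and $\varphi$ run in time $\mathrm{poly}(N,D/\alpha)$.

Fix $\delta\in(0,1)$, and set $M=\lceil144/\delta^2\rceil$ and $\alpha=\delta/(12M)$.

**Lemma 3.5 (Compression).** *Suppose $\mu_t$ has an efficient parity learner with threshold $\alpha$. Let $g$ be a random function with values in $[-1,1]$, which may depend on the signs. With $\mathrm{poly}(D/\delta)$ queries to $g$, one can construct a program $h$ that has values in $[-1,1]$, does not call $g$, and satisfies*

$$\mathbb E\|h-F_t\|_t^2\le\mathbb E\|g-F_t\|_t^2+\delta .$$

*Apart from the queries, constructing and evaluating $h$ take time $\mathrm{poly}(N,D/\delta)$.*

*Proof.* See Appendix A.3. □

The old error has coefficient exactly one, and the bound on the length of $h$ does not depend on $g$. We can therefore compress after every gate.

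**Proposition 3.6 (Crossing an interval).** *Suppose each $\mu_t$ with $t\in I$ has an efficient parity learner with threshold $\alpha$. Suppose an estimator, using no sign after time $u$, estimates every Pauli expectation in $\psi_u$ with mean-square error at most $\eta$. Then one can estimate $\langle\psi_v|O|\psi_v\rangle$ with mean-square error at most $\eta+|I|\delta$, using no sign after time $v$. This takes $\mathrm{poly}(D/\delta)$ calls to the estimator and additional time $\mathrm{poly}(N,D/\delta)$.*

*Proof.* Let $h_u(S)$ be the estimate for $Q(S)$, cached after its first use. For $t=u+1,\dots,v$, let $h_t$ be the compression of $\mathrm{clip}(\mathcal T_th_{t-1})$. The function $h_{t-1}-F_{t-1}$ is independent of the sign of $\theta_t$, and clipping cannot increase the distance to $F_t$. Lemmas 3.1 and 3.5 give

$$\mathbb E\|h_t-F_t\|_t^2\le\mathbb E\|h_{t-1}-F_{t-1}\|_{t-1}^2+\delta .$$

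Return $h_v(\emptyset)$. Only the first compression calls the estimator, and each later one calls a program of fixed polynomial length. □

## 4 LEARNING PARITIES ALONG THE WALK

### 4.1 ARBITRARY INTERVALS

**Proposition 4.1.** *With an NP oracle, every $\mu_t$ has an efficient parity learner for every threshold $\alpha\in(0,1)$.*

*Proof.* Sample $O(\alpha^{-2}(D+\log(1/\alpha)))$ sets from $\mu_t$, and round the values of $e$ to within $\alpha/16$. By Hoeffding's inequality, with probability at least $1-\alpha/8$, all $2^D$ empirical parity correlations are within $\alpha/8$ of the true ones. Binary search with the oracle finds a function $\varphi=\pm\chi_A$ of greatest empirical correlation. If some true correlation has magnitude at least $\alpha$, then $\mathbb E\langle e,\varphi\rangle_t\ge\frac{3\alpha}4(1-\frac\alpha8)-\frac\alpha8\ge\frac\alpha2$. □

### 4.2 A DICHOTOMY FOR LIGHT INTERVALS

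Suppose $I$ is light. Let $J$ be the set of $i\in I$ for which $P_i$ anticommutes with $O$. Define

$$E(i)=\{j\in I:j<i,\ j\sim i\},\qquad\lambda_i=\sum_{j\in E(i)}p_j,\qquad\Lambda=\sum_{i\in J}p_i\lambda_i .$$

The walk may collect polynomially many gates. The quantity $\Lambda$ measures how much they interact. When it is large, the expectation value is negligible.

**Theorem 4.2.** *If $I$ is light, then $\mathbb E\langle\psi_v|O|\psi_v\rangle^2\le\mathrm e^{-\Lambda/3}$.*

*Proof.* See Appendix A.4. □

### 4.3 LEARNING WITHOUT AN ORACLE

When $\Lambda$ is small, the walk is dominated by a branching process up to a polynomial factor. Parities have low tree rank as functions of the independent random seeds of that process.

Let $\mathsf T$ be a binary tree whose leaves are variables $s_1,\dots,s_m$, with $m\ge2$. A function has *$\mathsf T$-rank* at most $R$ if, for every node with leaf set $V$, it is a sum of $R$ products $a(s_V)\,b(s_{V^c})$.

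**Lemma 4.3.** *Let the $s_i$ be independent, each with a known law on at most $d$ values. Given $\mathsf T$, $R$, $\beta>0$, and queries to a function $f$ with $|f|\le1$, one can construct a program $\widetilde\varphi$ that does not call $f$, with $\|\widetilde\varphi\|_2\le1$ and*

$$\mathbb E\langle f,\widetilde\varphi\rangle\ge|\langle f,z\rangle|-\beta$$

*for every $z$ of $\mathsf T$-rank at most $R$ with $\|z\|_2\le1$. Construction and evaluation take time $\mathrm{poly}(m,d,R,1/\beta)$.*

*Proof.* See Appendix A.5. □

**Theorem 4.4.** *Suppose $I$ is short, or $I$ is light and $\Lambda\le3\ln(1/\alpha)$. Then every $\mu_t$ with $t\in I$ has an efficient parity learner with threshold $\alpha$, without an oracle.*

*Proof.* See Appendix A.6. □

## 5 A TRANSITION PATCH ON WHICH LINEAR SURROGATES FAIL

A *linear surrogate of size $R$* is a square-integrable function that, for each $t$, is a sum of $R$ products $a(\theta_1,\dots,\theta_t)\,b(\theta_{t+1},\dots,\theta_D)$. Taylor polynomials with $R$ monomials and sums of $R$ fixed Pauli paths are examples. So is the result of propagating the observable through parameter-independent operator subspaces of dimension $R$.

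**Theorem 5.1.** *Fix a rational $r\in(0,1/2)$. There is a polynomial-time map from Clifford+T circuits to PRC costs with the following properties on the patch $[-D^{-r},D^{-r}]^D$, under uniform initialization.*

1. *Some partial derivative has variance at least $D^{-5}$.*
2. *The patch contains an explicit point at which estimating the cost to error $1/10$ is BQP-hard.*
3. *Every linear surrogate with mean-square error at most $D^{-5}$ has size $D^{\Omega(\log D)}$.*
4. *Every point of the patch has effective depth at most $4$.*

*Proof.* See Appendix A.7. □

## 6 MAIN RESULT

**Theorem 6.1.** *Let $C$ be a PRC cost with all-zero input, description length $n$, and $\sum_a|c_a|\le1$. Let $\boldsymbol\theta$ have a sign-symmetric law, and let $0<\varepsilon<1$. Given $C$, $\boldsymbol\theta$ and $\varepsilon$, the task is to estimate $C(\boldsymbol\theta)$ and all its partial derivatives, each with mean-square error at most $\varepsilon^2$ over $\boldsymbol\theta$ and the algorithm's randomness.*

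1. *A randomized classical algorithm solves the task in time $\mathrm{poly}(n)\,(D/\varepsilon)^{O(\ell(\boldsymbol\theta))}$.*
2. *For $\boldsymbol\theta\sim\mathrm{Unif}([-\sigma,\sigma]^D)$, this time is $\mathrm{poly}(n,1/\varepsilon)$ in each of the following cases:*
   - *$O(1)$ layers, with arbitrary Clifford gates and arbitrary $\sigma$;*
   - *$L$ layers of anticommutation degree $\Delta$, with $\sigma=O((\Delta L)^{-1/2})$;*
   - *an arbitrary PRC circuit, with $\sigma=O(\sqrt{\log D/D})$;*
   - *the family of Theorem 5.1, with $\sigma=D^{-r}$.*
3. *With an NP oracle, a randomized classical algorithm solves the task in time $\mathrm{poly}(n,1/\varepsilon)$, whatever the effective depth.*

*Proof.* See Appendix A.8. □

**Corollary 6.2.** *Suppose a randomized polynomial-time reduction decides a BQP-hard problem when given any solver for this task at inverse-polynomial $\varepsilon$. Then $\mathsf{BQP}\subseteq\mathsf{BPP}^{\mathsf{NP}}$.*

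*Proof.* Use the solver of item 3. Its arithmetic consists of sums, products, clipping and biased coins, so polynomially many bits of precision suffice on a Turing machine. □

This containment would place BQP in the polynomial hierarchy, which is false relative to an oracle (Raz & Tal, 2019).

## 7 LIMITATIONS

We have not removed the NP oracle for general circuits. For example, at bounded anticommutation degree and $\sigma^2L=\Theta(\log D)$, our oracle-free bound is in general only quasi-polynomial. By Proposition 3.6, an efficient parity learner for all Pauli walks would close this gap.

The guarantees concern additive error at initialization. Training breaks sign symmetry, and the hard points of Theorem 5.1 show that a guarantee at every point is unlikely. Shared parameters, fixed non-Clifford gates and arbitrary input states are outside the model. Finally, the lower bound of Theorem 5.1 does not cover truncation rules that adapt to the parameter values.

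## 8 CONCLUSION

At bounded effective depth, a classical computer matches in polynomial time the precision that a quantum device achieves at sign-symmetric initialization. This holds even where the patch contains hard points and no polynomial-size linear surrogate exists. Trainability without a polynomial operator subspace is therefore compatible with efficient simulation. At larger effective depth, any superpolynomial average-case advantage in this model requires a specific classical problem to be hard: agnostic learning of parities under the Pauli walk.

## A ADDITIONAL STATEMENTS AND PROOFS

### A.1 PROOFS OF LEMMAS 3.1 AND 3.2

The operator $R_P(\theta)^\dagger QR_P(\theta)$ equals $Q$ if $P$ and $Q$ commute, and $\cos\theta\,Q+\sin\theta\,\mathrm iPQ$ otherwise. This gives $F_t=\mathcal T_tF_{t-1}$. If $t$ is active, averaging $(\mathcal T_tf(S))^2$ over the sign of $\theta_t$ removes the cross term and leaves

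$$(1-p_t)f(S)^2+p_tf(S\cup\{t\})^2 .$$

This is the mean of $f(S_{t-1})^2$ given $S_t=S$. The inactive case is immediate, and Lemma 3.1 follows.

Put $w_t(Q)=\mathbb E\langle\psi_t|Q|\psi_t\rangle^2$. By the same calculation, $w_t(Q)=w_{t-1}(Q)$ if $P_t$ and $Q$ commute, and otherwise

$$w_t(Q)=(1-p_t)w_{t-1}(Q)+p_tw_{t-1}(\mathrm iP_tQ).$$

The quantity $\mathbb E\langle\xi_t|Q|\xi_t\rangle^2$ has the same recursion and the same initial value. Pauli expectations in stabilizer states lie in $\{0,\pm1\}$, which proves Lemma 3.2. □

### A.2 PROOF OF LEMMA 3.3

Let $B$ range over the $4^N$ unsigned Pauli strings, and define $\kappa(B,Q)=\pm1$ by $QB=\kappa(B,Q)BQ$. Since $\sum_BB|\xi^a\rangle\langle\xi^a|B$ is $2^N$ times the identity, the numbers $q_B=2^{-N}|\langle\xi^a|B|\psi_t\rangle|^2$ sum to one.

Suppose $\omega_a(S)\neq0$. Then $B\xi^a$ is an eigenvector of $Q(S)$ with eigenvalue $\omega_a(S)\kappa(B,Q(S))$. Inserting the resolution of the identity above gives

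$$F_t(S)=\omega_a(S)\sum_Bq_B\,\kappa(B,Q(S)).$$

Moreover $\kappa(B,Q(S))=\kappa(B,O)\chi_A(S)$ for $A=\{j:\kappa(B,P_j)=-1\}$. The sum is therefore the required $\rho_a(S)$.

The states $\xi^a$ are independent of the signs. With $w=w_t(Q(S))$, Lemma 3.2 gives $\mathbb E[F_t(S)^21_{\mathcal U}(S)]=w(1-w)^M\le1/M$. Average this over $S\sim\mu_t$. □

### A.3 PROOF OF LEMMA 3.5

Draw $\xi^1,\dots,\xi^M$, start with $h=0$, and repeat the following at most $\lfloor4/\gamma^2\rfloor+1$ times.

1. For each $a$, run the learner $K$ times on $(g-h)\omega_a/2$. Each output $\varphi$ gives a candidate $\omega_a\varphi$. Add $-h$ as one more candidate.
2. By sampling, estimate $\langle g-h,c\rangle_t$ to within $\gamma/4$ for every candidate $c$.
3. If the estimate for some $c$ is at least $3\gamma/4$, replace $h$ by $\mathrm{clip}(h+\gamma c/2)$. Otherwise stop.

Suppose $|\langle g-h,\omega_a\chi_A\rangle_t|\ge2\alpha$ for some $A$. The learner's correlation then has mean at least $\gamma$ and is at most one, so it is at least $\gamma/2$ with probability at least $\gamma/2$. In that case its candidate has $\langle g-h,c\rangle_t\ge\gamma$.

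Choose $K$ and the sample sizes polynomial in $M$, $1/\gamma$ and $1/\delta$. Then, except with probability $\delta/24$, all estimates are accurate and such a candidate appears whenever the supposition holds. Assume this event.

An update has $\langle g-h,c\rangle_t\ge\gamma/2$ and $|c|\le1$, so it lowers $\|g-h\|_t^2$ by at least $\gamma^2/4$. That quantity starts at most one, so the procedure stops in step 3. At that point every candidate has correlation less than $\gamma$. Hence

$$\langle g-h,-h\rangle_t<\gamma,\qquad|\langle g-h,\omega_a\chi_A\rangle_t|<2\alpha\quad\text{for all }a,A .$$

Lemma 3.3 and $|g-h|\le2$ give $\langle g-h,F_t\rangle_t\le2M\alpha+2\|F_t1_{\mathcal U}\|_t$. Therefore

$$\begin{aligned}\|h-F_t\|_t^2&=\|g-F_t\|_t^2-\|g-h\|_t^2+2\langle g-h,F_t-h\rangle_t\\&\le\|g-F_t\|_t^2+4M\alpha+4\|F_t1_{\mathcal U}\|_t+2\gamma .\end{aligned}$$

The last three terms have means at most $\delta/3$, $\delta/3$ and $\delta/6$. The failure event contributes at most $4\cdot\delta/24$. The total is $\delta$.

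To evaluate $h$, replay the updates while keeping its current value. Each update uses either that value or one function $\omega_a\varphi$. □

### A.4 PROOF OF THEOREM 4.2

We use a standard estimate from the theory of polymer expansions.

**Lemma A.1.** *Let a finite graph have vertex weights $w_j\ge0$ with $\sum_{j\sim i}w_j\le1/3$ for all $i$. Put $w(\Gamma)=\prod_{j\in\Gamma}w_j$. The sum of $w(\Gamma)$ over connected sets $\Gamma\ni i$ is at most $2w_i$.*

*Proof.* Use induction on the largest allowed size of $\Gamma$. The components of $\Gamma\setminus\{i\}$ contain distinct neighbors of $i$. So the sum is at most $w_i\prod_{j\sim i}(1+2w_j)\le\mathrm e^{2/3}w_i\le2w_i$. □

By Lemmas 3.1 and 3.2, the second moment in the theorem equals $\Pr[\langle\xi_u|Q(S_u)|\xi_u\rangle\ne0]$, with $\xi_u$ and the walk independent. Fix $\xi_u$, and call this event *success*.

**Marking.** A gate with no neighbor in $I$ is active exactly when it lies in $J$, and it affects no other gate. Condition on the choices at all such gates. Every other gate has $p_j\le1/100$ by lightness. Mark it independently with probability $2p_j$, and give it a fair coin. Let it join the walk when it is marked, it is active, and its coin shows heads. This generates the correct law.

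Given the marked set $\Omega$, the walk runs independently on the connected components of $\Omega$. Call a component a *dimer* if it equals $\{i,j\}$ with $i\in J$ and $j\in E(i)$. Let $X$ be the number of dimers.

**Dimers obstruct success.** Condition on $\Omega$ and on the coins outside the dimers. If $j\notin J$, the dimer contributes $\emptyset$, $\{i\}$ or $\{i,j\}$. If $j\in J$, it contributes $\{i\}$, $\emptyset$ or $\{j\}$. In both cases the respective probabilities are $\frac12,\frac14,\frac14$.

Identify sets of dimer gates with vectors in $\mathbb F_2^{2X}$. The two generators of a dimer anticommute, and generators of different dimers commute. So commutation defines a nondegenerate alternating form on this space.

Success means that $Q(S_u)$ lies in the stabilizer group of $\xi_u$ up to phase. The vectors satisfying this condition, if there are any, form a coset of a subspace $W$. The form vanishes on $W$, because stabilizers commute. Hence $\dim W\le X$.

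Order the dimers. Let $d_m\in\{0,1,2\}$ be the increase in the dimension of the projection of $W$ when the $m$-th dimer is added to the first $m-1$. Since $\sum d_m\le X$, at least $X/2$ dimers have $d_m\le1$. Given the earlier outcomes, such a dimer has at most two outcomes compatible with success, and their total probability is at most $3/4$. Thus

$$\Pr[\text{success}]\le Z(\sqrt3/2),\qquad Z(y):=\mathbb E\,y^X .$$

**There are many dimers.** For $0<y\le1$, let $\Pr_y$ give each $\Omega$ probability proportional to $y^{X(\Omega)}w(\Omega)$, where $w_j=2p_j/(1-2p_j)\in[2p_j,3p_j]$. Deleting a component $\Gamma$ is injective and leaves the other components unchanged. So $\Pr_y[\Gamma\text{ is a component}]\le w(\Gamma)$, and Lemma A.1 gives $\Pr_y[j\in\Omega]\le2w_j\le6p_j$.

Fix $i\in J$ and $j\in E(i)$. By a union bound, with $\Pr_y$-probability at least $1-12/100$, no neighbor of $i$ or $j$ is marked. These neighbors include $i$ and $j$ themselves. Adding $\{i,j\}$ maps this event bijectively to the event that $\{i,j\}$ is a dimer, and it multiplies weights by $yw_iw_j$. Summing over $i$ and $j$,

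$$\frac{Z'(y)}{Z(y)}=\frac{\mathbb E_yX}{y}\ge0.88\sum_{i\in J}\sum_{j\in E(i)}w_iw_j\ge3.5\,\Lambda .$$

Integrating from $\sqrt3/2$ to $1$, and using $Z(1)=1$, gives $Z(\sqrt3/2)\le\mathrm e^{-\Lambda/3}$. □

### A.5 PROOF OF LEMMA 4.3

Identify each node of $\mathsf T$ with its leaf set $V$, and let $q$ be an integer chosen below. We construct subspaces $K_V\subseteq L^2(s_V)$ from the leaves upward. At a leaf, $K_V$ is the whole space.

At a node with children $V'$ and $V''$, put $W_V=K_{V'}\otimes K_{V''}$. For an assignment $y$ to the variables outside $V$, let $c(y)$ be the orthogonal projection of $f(\cdot,y)$ onto $W_V$. Then $\|c(y)\|\le1$. Estimate its coordinates in an orthonormal basis using $q\dim W_V$ samples of $s_V$. Each sample has variance at most one in each coordinate. So the estimate $\hat c(y)$ satisfies $\mathbb E\|\hat c(y)-c(y)\|^2\le1/q$.

If $V$ is not the root, draw independent $y_1,\dots,y_q$ and let $K_V$ be the span of the $\hat c(y_i)$. Store an orthonormal basis of $K_V$ by its coordinates in the product basis of $W_V$. At the root there is a single vector $c$. Return $\widetilde\varphi=\hat c/\|\hat c\|$, or zero if $\hat c=0$. All dimensions are at most $\max(q,d)^2$, so construction and recursive evaluation take time $\mathrm{poly}(m,d,q)$.

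For an internal node $V$ other than the root, let $\Pi_V$ project onto the orthogonal complement of $K_V$ in $W_V$. Regard $\Pi_Vf$ as an operator from $L^2(s_{V^c})$ to $L^2(s_V)$, and let $e_V$ be its operator norm. Put $G=\mathbb E_y\,c(y)c(y)^{\top}$ and $\widehat G=q^{-1}\sum_ic(y_i)c(y_i)^{\top}$. A unit vector $\zeta$ in the range of $\Pi_V$ is orthogonal to every $\hat c(y_i)$, so

$$\zeta^{\top}G\zeta\le\|G-\widehat G\|_F+\frac1q\sum_i\|c(y_i)-\hat c(y_i)\|^2 .$$

The maximum of the left side is $e_V^2$, and $\mathbb E\|G-\widehat G\|_F^2\le1/q$. Hence $\mathbb E\,e_V^2\le2q^{-1/2}$.

Let $\Pi$ be the tensor product of the projectors onto $K_V$ over the maximal nodes processed so far. Initially $\Pi$ is the identity. Processing $V$ subtracts $\Pi_V\otimes\Pi'$, where $\Pi'$ is an orthogonal projector on the outside variables. Across $V$, the function $\Pi'z$ has rank at most $R$ and norm at most one, so its nuclear norm is at most $\sqrt R$. Therefore $\langle\Pi f,z\rangle$ changes by at most $|\langle\Pi_Vf,\Pi'z\rangle|\le\sqrt R\,e_V$.

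When only the root remains, $\Pi f=c$. Thus

$$\langle f,\widetilde\varphi\rangle\ge\|c\|-2\|c-\hat c\|\ge|\langle f,z\rangle|-\sqrt R\sum_Ve_V-2\|c-\hat c\| .$$

The expected loss is at most $m\sqrt{2R}\,q^{-1/4}+2q^{-1/2}$. This is at most $\beta$ for some $q=\mathrm{poly}(m,R,1/\beta)$. □

### A.6 PROOF OF THEOREM 4.4

Fix $t$. All sets $S$ below have $\mu_t(S)>0$. Suppose first that $I$ is light, and put $Y(S)=\sum_{i\in S}\lambda_i$.

**Step 1: regular sets.** Let $n_j(S)=1_J(j)+|\{i\in S:j\in E(i)\}|$, and define

$$\Phi_\tau=\exp\Big(Y(S_\tau)+2\sum_{u<j\le\tau}n_j(S_\tau)\,p_j\lambda_j\Big).$$

Passing gate $\tau$ multiplies $\Phi$ by $\mathrm e^{-2n_\tau p_\tau\lambda_\tau}$. If $\tau$ joins the walk, there is a further factor

$$\exp\Big(\lambda_\tau+2\sum_{j\in E(\tau)}p_j\lambda_j\Big)\le\mathrm e^{1.02\lambda_\tau}\le1+2\lambda_\tau .$$

An active gate has $n_\tau\ge1$ and joins with probability $p_\tau$. So $\Phi$ is a supermartingale along the walk, and $\mathbb E\,\mathrm e^{Y(S_t)}\le\Phi_v=\mathrm e^{2\Lambda}$.

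Also $\Pr[\Gamma\subseteq S_t]\le\prod_{j\in\Gamma}p_j$ for every $\Gamma$. By Lemma A.1 with weights $30p_j$, the probability that $S_t$ contains a connected set of size $k$ is at most $60D\cdot30^{-k}$. Set

$$k=\lceil2\Lambda+\ln(240D/\alpha)\rceil=O(\log(D/\alpha)).$$

Call $S$ *regular* if $Y(S)\le k$ and all its connected components have fewer than $k$ elements. The two bounds show that irregular sets have total probability at most $\alpha/2$.

**Step 2: domination.** Write $J_t$ and $E_t(i)$ for the parts of $J$ and $E(i)$ above $t$. Consider the following random labelled forest. Each $i\in J_t$ is a root with probability $p_i$. Each node labelled $i$ has, for each $j\in E_t(i)$, a child labelled $j$ with probability $p_j$. All choices are independent.

We associate a forest $\mathcal F(S)$ with each $S$. Its roots are the elements of $S\cap J$. Any other $j\in S$ was active although $P_j$ commutes with $O$, so $j\in E(i)$ for some $i\in S$. The least such $i$ is its parent.

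Let $\nu(S)$ be the probability that the random forest equals $\mathcal F(S)$, and put

$$b(S)=\prod_{j\in S}p_j\prod_{j\in J_t\setminus S}(1-p_j).$$

Gates with a neighbor in $I$ satisfy $1-p_j\ge\mathrm e^{-2p_j}$. Accounting for the absent children gives $\nu(S)\ge b(S)\mathrm e^{-2Y(S)}$. A gate of $J_t$ outside $\bigcup_{i\in S}E(i)$ is active, so $\mu_t(S)\le b(S)\mathrm e^{2Y(S)}$. Thus

$$\mu_t(S)\le\mathrm e^{4k}\nu(S)\qquad\text{for regular }S. \tag{1}$$

**Step 3: independent seeds.** We generate the forest in first-child, next-sibling form. For each $i\in J_t$, take a complete binary tree of depth $k$, whose nodes we call *positions*. Give each position an independent uniform seed in $[0,1]$. There are at most $D2^{k+1}=\mathrm{poly}(D/\alpha)$ positions. Each makes one decision and passes states to its left and right children, as follows.

- The top position emits $i$ with probability $p_i$, and then passes $(i,i)$ and $\bot$.
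- A position in state $(a,c)$ emits $j\in E_t(a)$, for $j<c$, with probability $p_j\prod_{j'\in E_t(a),\,j<j'<c}(1-p_{j'})$. It then passes $(j,j)$ and $(a,j)$.
- With the remaining probability, and always in state $\bot$, a position emits nothing and passes $\bot$ to both children.

Decisions are made by inverting cumulative distributions. A seed therefore matters only through its cell in a partition of $[0,1]$ into $O(D^3)$ intervals, and we treat it as a finite variable.

If $S$ is regular, each tree of $\mathcal F(S)$ has fewer than $k$ nodes, so its encoding fits within depth $k$. The forest then prescribes the state and decision of every position. The seed vectors that realize these decisions form a product set $\Sigma(S)$ of probability $\nu(S)$. These sets are disjoint. Given a seed vector, we can find the corresponding $S$, if any, by running the process.

Let $z_A(s)$ be $(-1)$ to the number of emissions that lie in $A$. Then $z_A=\chi_A(S)$ on $\Sigma(S)$. Build a binary tree $\mathsf T$ on the seeds as follows. At each position, merge the seed sets of its two subtrees and then add its own seed. Finally merge the complete trees one at a time, adding unused seeds if there are fewer than two in total.

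Each seed set so formed interacts with its complement only through the values of at most three states. Summing over those values shows that $z_A$ has $\mathsf T$-rank at most $R=(D^2+1)^3$.

**Short intervals.** If $I$ is short, replace Steps 1–3 by the following. Put $k=\lceil\ln D\rceil$ and call every set regular. Use one position for each $j\in I$ above $t$, emitting $j$ with probability $p_j/(1+p_j)$. Then

$$\mu_t(S)\le\prod_{j\in S}p_j\le\nu(S)\prod_{j\in I}(1+p_j)\le D\,\nu(S).$$

So (1) holds, and $z_A$ has rank one on any tree.

**Step 4: the learner.** In either case, define

$$f(s)=\frac{e(S)\,\mu_t(S)}{\mathrm e^{4k}\,\nu(S)}\qquad\text{if }s\in\Sigma(S)\text{ for a regular }S,$$

and $f(s)=0$ otherwise. By (1), $|f|\le1$. One query to $f$ needs at most one query to $e$.

Put $\beta=\mathrm e^{-4k}\alpha/8$. If $|\langle e,\chi_A\rangle_t|\ge\alpha$, then discarding the irregular sets leaves $|\langle f,z_A\rangle|\ge\mathrm e^{-4k}\alpha/2=4\beta$. Lemma 4.3 returns $\widetilde\varphi$ with $\mathbb E\langle f,\widetilde\varphi\rangle\ge3\beta$. Let $\widehat\varphi=\mathrm{clip}(\beta\widetilde\varphi)$. Since $|y-\mathrm{clip}(y)|\le y^2$ and $\|\widetilde\varphi\|_2\le1$, we have $\mathbb E\langle f,\widehat\varphi\rangle\ge2\beta^2$.

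It remains to return from seeds to sets. For each position, state and decision of positive probability, independently sample one seed conditioned on that decision. Store these seeds in a table of polynomial size. For regular $S$, let $s(S)$ consist of the entries for its prescribed states and decisions. Because $\Sigma(S)$ is a product set, $s(S)$ has the law of $s$ conditioned on $\Sigma(S)$.

Output $\varphi(S)=\widehat\varphi(s(S))$ for regular $S$, and zero otherwise. Averaging over the table gives

$$\mathbb E\langle e,\varphi\rangle_t=\mathrm e^{4k}\,\mathbb E\langle f,\widehat\varphi\rangle\ge2\beta^2 .$$

This is inverse polynomial in $D/\alpha$, and all other resources are polynomial. □

### A.7 PROOF OF THEOREM 5.1

Let $a=\min\{r,\frac12-r\}$. Choose $D$ larger than a constant depending on $r$, polynomial in the length of the source circuit, and with $D^a$ at least that length. Put

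$$\sigma=D^{-r},\quad k=\lceil\log_2D\rceil,\quad m=\lfloor D^a\rfloor,\quad K_1=\lceil\sigma^{-2}\rceil,\quad K_2=\lceil K_1/m\rceil,\quad K_3=\lceil\sigma^{-1}\rceil .$$

Take $k$ probe qubits, each with $m$ data qubits of its own. The circuit has four stages.

1. Apply $K_1$ rotations about $X$ to each data qubit. Let $\phi_{bi}$ be the total angle on data qubit $i$ of probe $b$.
2. Apply $K_2$ rotations about $X\otimes Y$ to each probe and each of its data qubits. Let $\tau_{bi}$ be the total angle. Each such gate is a one-qubit rotation conjugated by a Clifford gate.
3. Run the source circuit on a separate register, with each $T$ or $T^\dagger$ replaced by $K_3$ rotations about $Z$. This splitting is taken from Anonymous (2026).
4. Use the remaining parameters for $Z$ rotations on a spare qubit.

The first three stages use $O(D^{1/2+r}\log D)=o(D)$ parameters. Let $H$ be the average of two Pauli strings: the product of $Y$ over all probes, and $Z$ on the output qubit of the source circuit. Then $C=(f+g)/2$, where $g$ depends only on stage 3.

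**Effective depth.** Stages 1, 2 and 4 are layers. Stage 3 has $\sum p_j\le D^aK_3\sigma^2\le2$, so it is short. This proves item 4.

**Hardness.** Set the angles of stage 3 to $\pm\pi/(4K_3)$ according to the gate replaced, and set all other angles to zero. This point lies in the patch. There $f=0$ and $C=\frac12-P_{\rm acc}$, where $P_{\rm acc}$ is the acceptance probability of the source circuit. An estimate to error $1/10$ distinguishes $P_{\rm acc}\ge2/3$ from $P_{\rm acc}\le1/3$. This proves item 2.

**Singular values.** Evaluating stage 2 in the $Y$ basis of the data qubits gives

$$f=\prod_{b=1}^k\mathrm{Im}\prod_{i=1}^m\big(\cos\tau_{bi}+\mathrm i\sin\tau_{bi}\sin\phi_{bi}\big)=\sum_A\pm\,u_A(\boldsymbol\phi)\,v_A(\boldsymbol\tau).$$

Here $A\subseteq[k]\times[m]$ has an odd number of elements for each probe, and

$$u_A=\prod_{(b,i)\in A}\sin\phi_{bi},\qquad v_A=\prod_{(b,i)\in A}\sin\tau_{bi}\prod_{(b,i)\notin A}\cos\tau_{bi}.$$

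Both families are orthogonal by sign symmetry. So this is a singular value decomposition across the cut after stage 1.

Put $s=\mathbb E\sin^2\phi_{bi}$ and $p=\mathbb E\sin^2\tau_{bi}$. A sum of $K$ uniform angles has mean squared sine $\frac12\big(1-(\frac{\sin2\sigma}{2\sigma})^K\big)$. Hence $s\to\frac12(1-\mathrm e^{-2/3})$ and $mp\to\frac13$ as $D\to\infty$.

The squared singular values are $(sp)^{|A|}(1-p)^{km-|A|}$. The largest is $\varsigma=(sp)^k(1-p)^{k(m-1)}$, with multiplicity $m^k$. Since $smp(1-p)^{m-1}\to0.058\ldots$, for large $D$ we have

$$V:=m^k\varsigma\ge20^{-k}\ge8D^{-5}.$$

If $\widetilde C$ is a linear surrogate of size $R$, then $2\widetilde C-g$ has rank at most $R+1$ across this cut. The Eckart–Young theorem gives $\mathbb E(C-\widetilde C)^2\ge(m^k-R-1)\varsigma/4$. An error of at most $D^{-5}\le V/8$ forces $R+1\ge m^k/2=D^{\Omega(\log D)}$. This proves item 3.

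**Gradient.** Differentiate with respect to a parameter contributing to $\tau_{11}$. Every $u_A$ has mean zero, so the derivative has mean zero. Use the orthogonality of the $u_A$, and keep only the sets $A\ni(1,1)$ of size $k$. The variance is at least

$$\frac14\,m^{k-1}\varsigma\,\frac{1-p}{p}=\frac{V(1-p)}{4mp}\ge\frac V2$$

for large $D$. This proves item 1. □

### A.8 PROOF OF THEOREM 6.1

Condition on the magnitudes, and put $\delta=\varepsilon^2/(2D)$. Partition $[D]$ into $\ell$ light or short intervals. For each right endpoint $v$, we construct an estimator for arbitrary Pauli expectations in $\psi_v$. It has mean-square error at most $v\delta$ and uses no later sign. For $v=0$, compute $\langle0|O|0\rangle$ exactly.

Given the next interval and a string $O$, proceed as follows. If the interval is light and $\Lambda>3\ln(1/\alpha)$, return zero. By Theorem 4.2, the mean-square error is at most $\alpha\le\delta$. Otherwise Theorem 4.4 supplies the learners, and we apply Proposition 3.6 to the preceding estimator.

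Each level makes $\mathrm{poly}(D/\varepsilon)$ calls to the level below, and all levels use the same $\delta$. The total time is therefore $\mathrm{poly}(N)(D/\varepsilon)^{O(\ell)}$. Estimate each term of $H$ in this way. By the triangle inequality in $L^2$, the mean-square error for $C$ is at most $D\delta=\varepsilon^2/2$.

For derivatives, use the parameter-shift rule (Schuld et al., 2019):

$$\partial_jC(\boldsymbol\theta)=\tfrac12\Big[C\big(\boldsymbol\theta+\tfrac\pi2\boldsymbol e_j\big)-C\big(\boldsymbol\theta-\tfrac\pi2\boldsymbol e_j\big)\Big].$$

Making $\{j\}$ its own interval shows that each shifted point has effective depth at most $\ell+2$. Conditioned on $\theta_j$, a shifted point has fixed magnitudes, one fixed sign, and otherwise independent uniform signs. Fixing one sign at most doubles the mean-square error. Each shifted estimate thus has mean-square error at most $\varepsilon^2$, and so does half their difference. This proves item 1.

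Item 2 follows from Observation 2.2 and Theorem 5.1. For item 3, apply Proposition 3.6 once, to the interval $[D]$, with the learners of Proposition 4.1. Sums and derivatives are handled as above. □
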